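# Provable acceleration of randomized conjugate gradient least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Cai, Han and Xie showed that the randomized conjugate gradient least squares (RCGLS) method contracts the expected error by $1-\gamma_k\rho$ per step. Here $1-\rho$ is the factor of randomized coordinate descent, and $\gamma_k\ge1$ is an unquantified function of the iterates. We prove that, with periodic restarts, the factor per step is $1-c\rho/\sqrt{\rho+\delta}$, where $c$ is an absolute constant and $\delta\in[0,1]$ is an explicit variance parameter of the sketch. No further assumption on the sketch is needed. For deterministic sketches the bound has the order of the classical CGLS rate. For block coordinate sampling and Gaussian sketching it improves on $\rho$ by a power of the block size. We also show that the bound per cycle has optimal order for concentrated sketches, and that restarts are necessary.

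## 1. Introduction

We consider the least-squares problem
$$\min_{x\in\mathbb R^d}\tfrac12\|Ax-b\|^2,\qquad 0\neq A\in\mathbb R^{n\times d},\quad b\in\mathbb R^n,$$
and let $x^*$ be a solution. The RCGLS method of Zeng, Cai, Han and Xie [1] runs the CGLS recurrence [2] with the sketched gradient $S_kS_k^\top A^\top(Ax^k-b)$, where the $S_k$ are independent samples from a distribution $\mathcal D$.

The main theorem of [1] assumes that $\mathbb E[SS^\top]$ is positive definite. It states that step $k$ multiplies $\|x^k-x^*\|_{A^\top A}^2$, in conditional expectation, by at most
$$1-\gamma_k\rho,\qquad \rho=\sigma_{\min}^2(AM^{1/2}),\qquad M=\mathbb E\big[SS^\top/\|AS\|^2\big].\tag{1}$$
The number $\gamma_k\ge 1$ depends on the trajectory. The only a priori consequence of (1) is therefore the factor $1-\rho$, which already holds for randomized coordinate descent (RCD) [3]. We quantify the benefit of conjugation in terms of $A$ and $\mathcal D$ alone.

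### 1.1. Our contributions

The results involve two variance parameters $\nu$ and $\omega$, defined in (3), and $\delta=\min\{\sqrt\nu,\ \nu+\omega\}$.

1. For every distribution allowed in [1], $T$ steps of RCGLS remove an expected fraction $\Omega(T^2\rho)$ of the error whenever $T\le(\rho+\delta)^{-1/2}$; see Theorem 2.1. The a priori fraction given by (1) is at most $T\rho$.
2. With restarts, the iteration complexity drops from $O(\rho^{-1}\log\frac1\varepsilon)$ to $O(\rho^{-1}\sqrt{\rho+\delta}\,\log\frac1\varepsilon)$; see Corollary 2.2.
3. Theorem 4.1 shows that the gain $(\rho+\nu+\omega)^{-1/2}$ has optimal order among cycles of length at most $(32\rho)^{-1/2}$. Proposition 4.2 shows that without restarts, arbitrarily small noise can destroy the accelerated mean-square rate.

### 1.2. Related work

#### 1.2.1. Randomized methods with momentum

The closest results are (1) and the similar trajectory-dependent bound for adaptive stochastic heavy ball momentum [4]. Refined bounds for block coordinate descent without momentum are given in [5]. We know of no earlier accelerated bound for RCGLS with random sketches.

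Acceleration is known for other methods, whose parameters are prescribed in advance [6, 7, 8]. In particular, Garg and Dereziński [7] obtain a rate of order $\min\{m\rho,\sqrt\rho\}$ for tuned momentum with mini-batches of size $m$, for which $\nu\le1/m$. Their analysis concerns a linear recursion. It does not cover RCGLS, whose coefficients are nonlinear functions of the current sketch. By Theorem 4.1, RCGLS cannot guarantee the same gain per cycle.

#### 1.2.2. Conjugate gradients with variable preconditioning

RCGLS is a flexible CG method [9, 10] with random, typically singular, preconditioners. Adversarial preconditioners can slow flexible CG to the speed of steepest descent [11]. CG also deteriorates after a nonstandard start [12, 13], which is the mechanism behind Proposition 4.2. Our proofs use rescaled search directions, an idea from [2, Section 9] that serves in [1] for implementation.

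### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_H^2=\langle z,Hz\rangle$, and $z_\pm=\max\{\pm z,0\}$. Expectation conditional on $S_0,\dots,S_{k-1}$ is denoted by $\mathbb E_k$, and $\mathbb E[Y;\mathcal A]=\mathbb E[Y\mathbf 1_{\mathcal A}]$. As in [1], $0/0=0$.

### 1.4. Organization

Section 2 states the convergence result and Section 3 proves it. Section 4 gives lower bounds. Section 5 treats two sampling schemes, and Section 6 concludes.

## 2. Acceleration of RCGLS

### 2.1. The RCGLS method

Let $r^k=b-Ax^k$, $v^k=Ap^k$ and $p^{-1}=0$. The method is
$$p^k=S_kS_k^\top A^\top r^k-\frac{\langle AS_kS_k^\top A^\top r^k,v^{k-1}\rangle}{\|v^{k-1}\|^2}\,p^{k-1},\qquad x^{k+1}=x^k+\frac{\langle r^k,v^k\rangle}{\|v^k\|^2}\,p^k.\tag{2}$$
A *restart* replaces $p^{k-1}$ by $0$.

Projecting $b$ onto $\operatorname{Range}(A)$ does not change the iterates, so we assume $b\in\operatorname{Range}(A)$. Then $\|r^k\|=\|x^k-x^*\|_{A^\top A}$. All operators below act on $\operatorname{Range}(A)$.

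### 2.2. Convergence analysis

**Assumption 2.1.** There is a function $L(S)$, positive when $AS\ne0$, such that $P=ASS^\top A^\top/L(S)$ has a positive definite mean $H$ and $\mathbb E[P^2]\preceq H$.

If $\mathbb E[SS^\top]$ is positive definite, this holds with $L(S)=\|AS\|^2$, and then $H=AMA^\top$. The function $L$ enters only the analysis.

Let $\rho=\lambda_{\min}(H)$, which agrees with (1) for that choice of $L$. Let $\nu$ and $\omega$ be the smallest constants such that, for all $z,z'$,
$$\mathbb E\|(P-H)z\|^2\le\nu\|z\|_H^2,\qquad \mathbb E\langle z',(P-H)z\rangle^2\le\omega\|z'\|_H^2\|z\|_H^2.\tag{3}$$
Assumption 2.1 implies $H\preceq I$ and $\nu\le1$. Put $\delta=\min\{\sqrt\nu,\ \nu+\omega\}$.

**Theorem 2.1.** *There is an absolute constant $c>0$ such that, under Assumption 2.1, the iterates (2) satisfy, for every $T\ge1$,*
$$\mathbb E\|r^T\|^2\le\|r^0\|^2-c\big\langle r^0,H\big(H+(T^{-2}+\delta)I\big)^{-1}r^0\big\rangle\le\Big(1-\frac{c\rho}{\rho+\delta+T^{-2}}\Big)\|r^0\|^2.$$

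**Corollary 2.2.** *Let $T\le\lceil(\rho+\delta)^{-1/2}\rceil$, and restart RCGLS every $T$ steps. Then, for multiples $k$ of $2T$,*
$$\mathbb E\|x^k-x^*\|_{A^\top A}^2\le e^{-c'T\rho k}\|x^0-x^*\|^2_{A^\top A},$$
*where $c'>0$ is absolute. For $T\ge2$, the same bound holds for the unmodified recurrence (2) if each sketch is independently replaced by $0$ with probability $1/T$.*

*Proof.* Since $(\rho+\delta)T^2\le6$, each cycle contracts the expected error by $1-c\rho T^2/7$.

For the second claim, note that a zero sketch restarts (2) and that $\|r^k\|$ never increases. With probability at least $1/7$, a block of $2T$ steps has a replacement in its first half and none in its second. Condition on the replacement times and apply Theorem 2.1 after the last one. ∎

**Remark 2.3.** The factor $1-\rho$ remains valid under restarts by (5) below, so nothing is lost. Choosing $T$ requires only upper bounds on $\rho$ and $\delta$. When $\delta\le\rho$, the largest allowed $T$ gives the CG order $\sqrt\rho$.

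## 3. Proof of Theorem 2.1

We first derive exact identities for a rescaled search direction. We then treat the two terms in the definition of $\delta$ separately.

Throughout, $\epsilon$ is a small constant that is chosen last in each proof. The symbol $o(1)$ denotes a quantity with a deterministic bound that tends to $0$ with $\epsilon$. This bound depends on nothing else, except on a constant $K$ when one is specified.

### 3.1. Basic identities

Let $\Pi_k$ be the orthogonal projection onto $(v^{k-1})^\perp$. After dividing $v^k$ by $L(S_k)$, the method reads
$$v^k=\Pi_kP_kr^k,\qquad s^k:=r^k-r^{k+1}=\frac{d_kv^k}{\|v^k\|^2},\qquad d_k:=\langle r^k,P_kr^k\rangle\ge0.\tag{4}$$
The residual $r^{k+1}$ is orthogonal to $v^k$, $v^{k-1}$ and $P_kr^k$. Put $\Delta_k=\|s^k\|^2$ and $D_T=\sum_{k<T}\Delta_k=\|r^0\|^2-\|r^T\|^2$. Define
$$\xi^k=(P_k-H)r^k,\qquad e^k=\Pi_k\xi^k,\qquad G_k=\|r^k\|_H^2,\qquad \zeta_k=d_k-G_k=\langle r^k,e^k\rangle,$$
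$$\bar\tau_k=-\frac{\langle Hr^{k+1},v^k\rangle}{\|v^k\|^2},\qquad \bar v^k=\Pi_kHr^k=Hr^k+\bar\tau_{k-1}v^{k-1}.$$
Thus $v^k=\bar v^k+e^k$ and $\mathbb E_ke^k=0$. Since $d_k=\|s^k\|\|v^k\|$, the Cauchy–Schwarz inequality gives $G_k^2\le\mathbb E_k\Delta_k\cdot\mathbb E_k\|v^k\|^2$. Hence
$$\mathbb E_k\Delta_k\ge G_k,\qquad \mathbb E_k\Delta_k\ge G_k^2/V_k,\qquad V_k:=\|\bar v^k\|^2+\nu G_k.\tag{5}$$
For $c_k:=\langle r^{k+1},Hr^k\rangle$, the orthogonality relations and (4) give
$$c_k=-\langle r^{k+1},\xi^k\rangle=\langle s^k,\xi^k\rangle-\zeta_k,\qquad G_{k+1}=d_k\bar\tau_k+c_k.\tag{6}$$

Fix $t>0$ and set
$$R=(H+tI)^{-1},\qquad w^k=tRr^k,\qquad y^k=r^k-w^k=HRr^k,\qquad a_k=\langle r^k,y^k\rangle.$$
Then $\|y^k\|^2\le a_k$ and $\|w^k\|_H^2\le ta_k\le G_k$. Our goal is to bound $\mathbb ED_T$ below by a multiple of $a_0$.

Given $u_0>0$ and a *cap* $\bar h$, define
$$u_{k+1}=\min\{\bar h/t,\ u_k/(\bar\tau_k)_+\},\qquad h_k=tu_k,\qquad \lambda_k=u_{k+1}\bar\tau_k/u_k,$$
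where $u_k/0=\infty$. Then $\lambda_k\le1$, with equality if $h_{k+1}<\bar h$. With $z^k=u_k\bar\tau_{k-1}v^{k-1}$, the quantities
$$f_k=u_kG_k,\qquad g_k=u_k\|Hr^k\|_R^2,\qquad X_k=\langle w^k,z^k\rangle,\qquad W_k=t\|z^k\|_R^2$$
are determined before $S_k$ is drawn. After it is drawn, we have
$$f_k^+=u_kd_k,\qquad \ell_k=h_ka_k+u_k\zeta_k,\qquad X_k^+=\langle w^{k+1},u_kv^k\rangle,\qquad W_k^+=t\|u_kv^k\|_R^2.$$
Note that $\mathbb E_k\ell_k=h_ka_k$, $X_{k+1}=\lambda_kX_k^+$ and $W_{k+1}=\lambda_k^2W_k^+$.

**Lemma 3.1.** *The following hold, where (d) and (e) require $f_k^+>0$.*

- **(a)** $f_k=g_k+h_ka_k$, $\ f_k^+=g_k+\ell_k$, and $f_{k+1}=\lambda_kf_k^++u_{k+1}c_k$.
- **(b)** $\overline W_k:=t\|u_k\bar v^k\|_R^2=W_k+h_k(g_k-2X_k)$.
- **(c)** $h_kX_k^2\le g_kW_k$ and $h_{k+1}(X_k^+)^2\le g_{k+1}W_k^+$.
- **(d)** $X_k^+=X_k+\ell_k-u_k\langle y^k,e^k\rangle-W_k^+\Delta_k/f_k^+$.
- **(e)** $|a_{k+1}-a_k|\le\Delta_k\big(1+2|g_k-X_k+u_k\langle y^k,e^k\rangle|/f_k^+\big)$.

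*Proof.* Part (a) follows from $\|Hr^k\|_R^2=G_k-ta_k$ and (6).

Since $z^k\perp r^k$, we have $\langle Hr^k,Rz^k\rangle=\langle y^k,z^k\rangle=-X_k$. Expanding $\|z^k+u_kHr^k\|_R^2$ gives (b), and Cauchy–Schwarz gives the first part of (c). The second part follows in the same way from $v^k\perp r^{k+1}$.

For (d), use $\langle w^k,Hr^k\rangle=ta_k$, $\ w^{k+1}=w^k-tRs^k$ and $s^k=(\Delta_k/f_k^+)u_kv^k$. The last identity also gives (e), because
$$a_{k+1}=a_k-2\langle y^k,s^k\rangle+\langle s^k,HRs^k\rangle.\tag{7}$$
∎

Finally, let $Z_0=f_0$ and $Z_{k+1}=Z_k+u_k\zeta_k+u_{k+1}c_k$. If $\lambda_j=1$ for all $j<k$, then (a) gives
$$Z_k=f_k,\qquad Z_{k+1}=f_k^++u_{k+1}c_k\ge f_{k+1}.\tag{8}$$

### 3.2. Concentrated sketches

**Proposition 3.2.** *There is an absolute $\epsilon>0$ such that $\mathbb ED_T\ge\epsilon a_0$ whenever $v^{-1}=0$, $\ tT^2\ge1$ and $\nu+\omega\le\epsilon t$.*

*Proof.* If $t>1$, then $\mathbb E\Delta_0\ge G_0\ge a_0$. So assume $t\le1$ and, by monotonicity of $D_T$, that $T=\lceil t^{-1/2}\rceil$. Scale $r^0$ so that $a_0=1$, and take $u_0=1/G_0$ and $\bar h=8$. Suppose that $\mathbb ED_T<\epsilon$.

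Let $\mathcal H_k=\sum_{j<k}h_j$. Let $\varsigma$ be the first $k$ at which $k=T$ or one of the conditions
$$f_k,a_k\in[\tfrac12,2],\qquad |X_k|,\ W_k,\ \mathcal H_k\le2\tag{9}$$
fails. Sums below run over $k<\varsigma$. For such $k$ we have $h_k\le4$, $G_k\ge t/2$ and $\overline W_k=O(1)$. In particular, the cap is inactive before time $\varsigma$.

Since $\sum u_k^2G_k\le12/t$, we get $\mathbb E\sum u_k^2\|e^k\|^2\le12\epsilon$. Also $\mathbb E\sum u_k^2\zeta_k^2\le4\omega T\le8\epsilon$. Hence the three stopped martingales with increments
$$u_k\zeta_k,\qquad u_k\langle y^k,e^k\rangle,\qquad tu_k^2\langle\bar v^k,Re^k\rangle\tag{10}$$
have second moments $O(\epsilon)$.

We next bound $c_k$. Let $\chi_k$ be the supremum of $\langle z,\xi^k\rangle$ over $z\in\operatorname{span}\{r^k,\bar v^k\}$ with $\|z\|_H\le1$. Applying (3) to an $H$-orthonormal basis gives $\mathbb E_k\chi_k^2\le2\omega G_k$. With $\mu_k=d_k/\|v^k\|^2$, the vector $r^{k+1}+\mu_ke^k$ lies in this span. By (6),
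$$|c_k|\le\chi_k\sqrt{G_{k+1}}+\mu_k\|e^k\|(\chi_k+\|e^k\|).$$
Let $\mathcal B_k$ be the event $\|v^k\|^2<V_k/8$. Its conditional probability is at most $8\nu G_k/V_k$. This is trivial if $\|\bar v^k\|^2<\nu G_k$, and otherwise $\mathcal B_k$ forces $\|e^k\|^2>V_k/8$. By (5), the probability is at most $16\epsilon\,\mathbb E_k\Delta_k$.

Outside $\mathcal B_k$, and if $d_k\le2G_k$, the last term in the bound on $|c_k|$ is at most
$$\psi_k:=16(G_k/V_k)\|e^k\|(\chi_k+\|e^k\|).$$
By (5), $\mathbb E_k\psi_k=O(\epsilon t\,\mathbb E_k\Delta_k)$.

By the inequalities of Doob and Markov, there is an event of probability at least $1/2$ on which no $\mathcal B_k$ with $k<\varsigma$ occurs, the martingales (10) are uniformly $o(1)$, and
$$\sum\big(u_k^2\|e^k\|^2+\Delta_k+\chi_k^2/t+\psi_k/t\big)=o(1).$$
We work on this event. There $d_k\le2G_k$, so
$$\sum u_{k+1}|c_k|\le\Big(\sum\chi_k^2/t\Big)^{1/2}\Big(\sum h_{k+1}f_{k+1}\Big)^{1/2}+o(1)=o(1)\big(1+\sqrt{f_\varsigma}\big).$$
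Since $f_\varsigma\le Z_\varsigma$, it follows that $Z_k=1+o(1)$ for all $k\le\varsigma$. Lemma 3.1(e) gives $a_k=1+o(1)$. Hence $h_\varsigma<8$ and $f_\varsigma=Z_\varsigma$. Parts (a), (d) and (b) now give, for $k\le\varsigma$,
$$g_k=1-h_k+o(1),\qquad X_k=\mathcal H_k+o(1),$$
$$0\le W_k=\sum_{j<k}h_j(1-h_j-2\mathcal H_j)+o(1)=\mathcal H_k-\mathcal H_k^2+o(1).$$
Thus $\mathcal H_\varsigma\le1+o(1)$ and (9) holds at $\varsigma$, so $\varsigma=T$. Therefore $\sum_{k<T}G_k=t\sum f_k/h_k\ge tT^2/4$. By (5), $\mathbb ED_T\ge1/8$, a contradiction. ∎

### 3.3. Arbitrary sketches

For coordinate sampling, $\zeta_k$ can be much larger than $G_k$, and $f_k$ need not concentrate. We show instead that $Z_k$ is nearly a submartingale. The reason is that $\bar\tau_k$ is nearly an increasing function of $\zeta_k$, so the argument behind Chebyshev's association inequality applies.

**Lemma 3.3.** *Let $\phi:\mathbb R\to[0,U]$ be nonincreasing and determined by $S_0,\dots,S_{k-1}$. Then*
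$$\mathbb E_k[\phi(\bar\tau_k)c_k]\ge-22\,U\sqrt\nu\,\mathbb E_k\Delta_k.$$

*Proof.* We drop the index $k$ and assume $G>0$. By (5), $\mathbb E|\langle s,\xi\rangle|\le\sqrt\nu\,\mathbb E\Delta$. By (6), it remains to show that $\mathbb E[\phi(\bar\tau)\zeta]\le21U\sqrt\nu\,\mathbb E\Delta$.

If $\|\bar v\|^2<\nu G$, then $\mathbb E\zeta_+=\mathbb E\zeta_-\le G\le2\nu\,\mathbb E\Delta$, which suffices. Otherwise $\bar\Delta:=G^2/\|\bar v\|^2\le2\,\mathbb E\Delta$.

Write $z^\dagger=z/\|z\|^2$ and $\tau^*=G\|\bar v^\dagger\|_H^2-1$. Since $\langle Hr,\bar v^\dagger\rangle=1$, we have $\tau^*\ge0$. Monotonicity of $\phi$ gives
$$\mathbb E[\phi(\bar\tau)\zeta]=\mathbb E[(\phi(\bar\tau)-\phi(\tau^*))\zeta]\le U\,\mathbb E\big[|\zeta|;\ (\bar\tau-\tau^*)\zeta<0\big].\tag{11}$$
The last event excludes $v=0$, since then $\bar\tau=0$ and $\zeta<0$.

For $v\neq0$, the identity $\langle Hr+\xi,v^\dagger\rangle=1$ gives $1+\bar\tau=d\|v^\dagger\|_H^2+\langle v^\dagger,\xi\rangle$. Moreover, $\|v^\dagger-\bar v^\dagger\|=\|e\|/(\|v\|\|\bar v\|)$, $\ \|\bar v^\dagger\|_H\ge G^{-1/2}$ and $\|\bar v\|^2\le G$. Therefore
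$$\frac{1+\bar\tau}{1+\tau^*}=\frac dG(1+\eta_1)^2+\eta_2,\qquad |\eta_1|,|\eta_2|\le\eta:=\frac{\sqrt G\,\|\xi\|}{\|v\|\|\bar v\|}.$$

*Case 1: $\zeta>0$ and $\bar\tau<\tau^*$.* Then $d(1-2\eta)<G(1+\eta)$, so $\zeta\le3d\eta$.

*Case 2: $\zeta<0$ and $\bar\tau>\tau^*$.* Then $|\zeta|\le G\min\{1,3\eta+\eta^2\}$. Let $\bar\eta=\sqrt G\|\xi\|/\|\bar v\|^2$. If $\bar\eta\le1/2$, then $\|v\|\ge\|\bar v\|/2$ and $\eta\le2\bar\eta\le1$. So $|\zeta|\le8G\bar\eta$ for every value of $\bar\eta$.

Since $d=\|s\|\|v\|$, we have $\mathbb E[d\eta]\le(\nu\bar\Delta\,\mathbb E\Delta)^{1/2}$. Also $\mathbb E[G\bar\eta]\le\sqrt\nu\,\bar\Delta$. Thus (11) is at most $(3\sqrt2+16)U\sqrt\nu\,\mathbb E\Delta$. ∎

In the rest of this subsection we assume $t\ge\sqrt\nu$ and $tT^2\ge1$. By Lemma 3.3, every stopping time $\varsigma\le T$ satisfies
$$\mathbb EZ_\varsigma\ge f_0-22\,\bar h\,\mathbb ED_T.\tag{12}$$
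We control the remaining errors pathwise, using
$$\theta_k^2=\Delta_k+\frac{\|\xi^k\|^2+\|(P_k-H)w^k\|^2}{t^2},\qquad \Theta_k=\sum_{j\le k}\theta_j^2,\qquad \Gamma_k=1+\sum_{j\le k}(\ell_j)_+,$$
with $\Theta_{-1}=0$ and $\Gamma_{-1}=1$. By (3) and (5), $\mathbb E_k\theta_k^2\le3\,\mathbb E_k\Delta_k$. Since $P_k\succeq0$,
$$\zeta_k=\langle w^k,(P_k-H)w^k\rangle+\langle y^k,(P_k-H)(r^k+w^k)\rangle\ge-ta_k-2t\theta_k\sqrt{a_k}.$$
Together with (6) and (7), this yields
$$\ell_k\ge-2h_k\theta_k\sqrt{a_k},\qquad c_k\le t\big(\min\{a_k,a_{k+1}\}+\theta_k^2+4\theta_k\sqrt{a_k}\big).\tag{13}$$
In particular, whenever (8) applies,
$$Z_{k+1}\le g_k+\Gamma_k+3\bar h(a_k+\theta_k^2).\tag{14}$$

For $K\ge2$, call step $j$ *$K$-regular* if
$$a_j,\ g_j,\ |X_j|,\ W_j\le K\Gamma_j,\qquad h_j\le K,\qquad\Theta_j\le\epsilon\Gamma_j,\qquad f_j^+\ge\Gamma_j/K.$$
For small $\epsilon$, the last condition follows from the others if $g_j\ge2\Gamma_{j-1}/K$. Indeed, $f_j^+=g_j+\Gamma_j-\Gamma_{j-1}-(\ell_j)_-$, and $(\ell_j)_-=o(1)\Gamma_j$ by (13).

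**Lemma 3.4.** *Suppose that steps $0,\dots,k$ are $K$-regular, that $\lambda_j=1$ for $j<k$, and that $\sum_{j\le k+1}h_j\le K$. Then*
$$a_{k+1}=a_0+o(1)\Gamma_k,\qquad X_k^+=X_0+\Gamma_k-1+o(1)\Gamma_k,$$
$$g_{k+1}\le g_0+\Gamma_k-1+o(1)\Gamma_k,\qquad W_k^+\le\overline W_k+o(1)h_k\Gamma_k,\qquad\lambda_k\ge-o(1).$$

*Proof.* For $j\le k$ we have $\overline W_j=O_K(\Gamma_j)$ and $(W_j^+)^{1/2}\le\overline W_j^{1/2}+h_j\theta_j$. This gives the bound on $W_k^+$.

Put $E_j=(h_j+h_{j+1})\theta_j\sqrt{\Gamma_j}+\theta_j^2$. Lemma 3.1 and (13) give
$$a_{j+1}=a_j+O_K(E_j),\qquad X_j^+=X_j+(\ell_j)_++O_K(E_j),$$
$$0\le g_{j+1}\le\lambda_jf_j^++O_K(E_j)\le g_j+\ell_j+O_K(E_j).$$
Now sum over $j$, using $\sum_{j\le k}E_j\le(2K\sqrt\epsilon+\epsilon)\Gamma_k$. The bound on $\lambda_k$ follows from the last display and $f_k^+\ge\Gamma_k/K$. ∎

Call the state at time $k$ *$K$-good* if
$$X_k>0,\qquad g_k\le\tfrac32X_k,\qquad a_k,W_k\le KX_k,\qquad f_k\ge X_k/K.$$

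**Lemma 3.5.** *In a $K$-good state, $\mathbb E_k[\Delta_k+\dots+\Delta_{k+T-1}]\ge c(K)X_k$, where $c(K)>0$ depends only on $K$.*

*Proof.* Shift time so that $k=0$, and scale $r^0$ so that $X_0=1$. Continue the weights from $u_0$ with cap $\bar h=3K$. Suppose that $\mathbb ED_T\le\epsilon^2$.

Let $\eta=1/(80K^3)$. Let $\varsigma$ be the first $k$ such that $\Theta_{k-1}>\epsilon\Gamma_{k-1}$, or $f_k<\eta\Gamma_{k-1}$, or $k=T$. We claim that for every $k\le\varsigma$ with $\Theta_{k-1}\le\epsilon\Gamma_{k-1}$,
$$\begin{gathered}X_k=(1+o(1))\Gamma_{k-1},\qquad g_k\le(\tfrac32+o(1))\Gamma_{k-1},\qquad a_k\le K+o(1)\Gamma_{k-1},\\ \frac{W_k}{\Gamma_{k-1}}+\frac14\sum_{j<k}h_j\le K,\qquad h_k\le2K.\end{gathered}\tag{15}$$
For $k=0$ this follows from goodness and Lemma 3.1(c).

Assume (15) up to some $k<\varsigma$, and let $\Theta_k\le\epsilon\Gamma_k$. For $j\le k$, Lemma 3.1(c) gives $h_ja_j\le2K^2g_j$, so
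$$\eta\Gamma_{j-1}\le f_j\le3K^2g_j.\tag{16}$$
Hence Lemma 3.4 applies with the constant $6K^2/\eta$, which does not depend on $k$. It gives the first three bounds of (15) for $X_k^+$, $g_{k+1}$ and $a_{k+1}$. Since $2X_k-g_k\ge(\frac12-o(1))\Gamma_{k-1}$, it also gives
$$\frac{W_k^+}{\Gamma_k}\le\frac{\overline W_k}{\Gamma_{k-1}}+o(1)h_k\le\frac{W_k}{\Gamma_{k-1}}-\frac{h_k}4.$$
Lemma 3.1(c) now yields $h_{k+1}\le2K<\bar h$. Thus $\lambda_k=1$, which proves the claim.

Let $\Gamma=\Gamma_{\varsigma-1}$, which is integrable. We have $\sum_{j<\varsigma}h_j\le6K$, and $(\ell_j)_+\le\ell_j+h_j(a_j+\theta_j^2)$ by (13). Therefore
$$\mathbb E\Gamma\le1+2\,\mathbb E\sum_{j<\varsigma}h_ja_j+o(1)\le1+12K^2+o(1)\,\mathbb E\Gamma,$$
and so $\mathbb E\Gamma\le20K^2$.

Fix $k<T$. By (12), $\mathbb EZ_{\min\{k,\varsigma\}}\ge1/K-o(1)$. On paths stopped by the first rule, (14) gives $Z_\varsigma\le O_K(\Theta_{T-1}/\epsilon)$, so they contribute $o(1)$. The other paths with $\varsigma\le k$ contribute at most $\eta\,\mathbb E\Gamma\le1/(4K)$. Hence $\mathbb E[f_k;k<\varsigma]\ge1/(2K)$. By Cauchy–Schwarz, (5), (15) and (16),
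$$\Big(\frac T{2K}\Big)^2\le\mathbb E\sum_{k<T}G_k\cdot\mathbb E\sum_{k<\varsigma}u_kf_k\le\epsilon^2\cdot\frac{6K}t\cdot6K^2\,\mathbb E\Gamma.$$
For small $\epsilon$ this contradicts $tT^2\ge1$. ∎

**Proposition 3.6.** *There is an absolute $\epsilon>0$ such that $\mathbb ED_{3T}\ge\epsilon^2a_0$ whenever $v^{-1}=0$, $\ t\ge\sqrt\nu$ and $tT^2\ge1$.*

*Proof.* Scale so that $a_0=1$. Take $u_0=1/G_0$, $B=10^5$ and $\bar h=30B$. Then $f_0=1$, $g_0\le1$ and $X_0=W_0=0$. Suppose that $\mathbb ED_{3T}<\epsilon^2$. Let $\varsigma$ be the first $k$ at which one of the following holds:

1. $\Theta_{k-1}>\epsilon\Gamma_{k-1}$;
2. $f_k<1/4$;
3. $\Gamma_{k-1}\ge4$;
4. $8g_k\le h_ka_k$;
5. $\sum_{j<k}h_j>B$;
6. $k=T$.

Let $\mathcal E_i$ be the event that rule $i$ is the first rule in this list that holds at time $\varsigma$. Put $\Gamma=\Gamma_{\varsigma-1}$.

*Step 1: bounds up to time $\varsigma$.* We claim that at every $k\le\varsigma$ where rules 1 and 3 fail,
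$$a_k=1+o(1),\qquad g_k\le\Gamma_{k-1}+o(1),\qquad -o(1)\le X_k\le3+o(1),\qquad W_k\le2B.\tag{17}$$
If rule 4 also fails, we claim in addition that
$$h_k\le33,\qquad f_k\le9g_k\le37,\qquad X_k=\Gamma_{k-1}-1+o(1).\tag{18}$$
Both claims hold at $k=0$.

Assume them up to $k<\varsigma$, and let $\Theta_k\le\epsilon\Gamma_k$. For $j\le k$ the cap is inactive, $g_j\ge1/36$, and $g_j-2X_j\le1+o(1)$. So Lemma 3.4 applies with an absolute constant. It gives $\lambda_k\ge-o(1)$ and
$$\begin{gathered}a_{k+1}=1+o(1)\Gamma_k,\qquad X_k^+=\Gamma_k-1+o(1)\Gamma_k,\\ g_{k+1}\le(1+o(1))\Gamma_k,\qquad W_k^+\le B+33+o(1)\Gamma_k.\end{gathered}\tag{19}$$
If $\Gamma_k<4$, this proves (17) at $k+1$. If rule 4 also fails there, the first two bounds of (18) follow. They imply $\lambda_k=1$, and hence the third.

*Step 2: a lower bound on $f_{k+1}$.* Suppose that $\lambda_k=1$ and $G_k>0$. We show that $f_{k+1}\ge f_k^+/3$ if
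$$G_{k+1}\ge G_k/4\qquad\text{or}\qquad f_k^+\ge3\max\{f_k,\ h_k\theta_k^2\}.\tag{20}$$
We always have $c_k^2\le G_kG_{k+1}$. In the second case, (6) gives $-u_kc_k\ge f_k^+-f_k-h_k\theta_k^2\ge f_k$, so $G_{k+1}\ge G_k$. In both cases $|c_k|\le2G_{k+1}$, and Lemma 3.1(a) gives $f_k^+\le3f_{k+1}$.

*Step 3: rules 1–3.* On $\mathcal E_1$, both $\Gamma$ and $Z_\varsigma$ are at most $O(\Theta_{T-1}/\epsilon)$ by (14).

Outside $\mathcal E_1$, suppose that $\Gamma\ge4$. By (19), $X_{\varsigma-1}^+\ge0.7\,\Gamma$, and Lemma 3.1(c) gives $h_\varsigma\le B$. Thus $\lambda_{\varsigma-1}=1$. If $\Gamma\ge120$, then $f_{\varsigma-1}^+\ge\Gamma-4$, and Step 2 gives $f_\varsigma\ge\Gamma/4$.

It follows that $\Gamma<120$ on $\mathcal E_2$. The cap is inactive there, by the above if $\Gamma\ge4$ and by (17) otherwise. So $Z_\varsigma=f_\varsigma<1/4$ on $\mathcal E_2$.

On $\mathcal E_3$ we have $f_\varsigma\ge\Gamma/480$, and the state is $20B$-good by (19). Lemma 3.5 and (14) now give
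$$\mathbb E\big[\Gamma+(Z_\varsigma)_+;\ \mathcal E_1\cup\mathcal E_3\big]=o(1).$$
In particular, $\mathbb E\Gamma\le121$.

*Step 4: rule 4.* On $\mathcal E_4$ put $k=\varsigma$. Then (17) holds, $Z_\varsigma\le O(1)$ and $h_ka_k\ge2/9$. Let $\mathcal A$ be the event that $\ell_k\ge h_ka_k/2$ and $\theta_k^2\le\epsilon\ell_k$. Since $\mathbb E_k\ell_k=h_ka_k$,
$$\mathbb E_k[\ell_k;\mathcal A]\ge\tfrac19-\mathbb E_k\theta_k^2/\epsilon.\tag{21}$$
On $\mathcal A$ we have $\ell_k\ge1/9$, $g_k\le\ell_k/4$ and $h_k\le3\ell_k$. Apply Lemma 3.4 to this single step, with the time origin moved to $k$. We obtain
$$(1-o(1))\ell_k\le X_k^+\le29\ell_k,\quad g_{k+1}\le(\tfrac54+o(1))\ell_k,\quad W_k^+\le19B\ell_k,\quad a_{k+1}\le10\ell_k.$$
Lemma 3.1(c) gives $h_{k+1}\le24B<\bar h$, so $\lambda_k=1$.

If $f_k^+\ge3f_k$, the second condition in (20) holds. Otherwise $\ell_k=O(1)$, so $a_{k+1}=1+o(1)$. Then the first condition holds, because $G_k\le\frac98ta_k$ and $G_{k+1}\ge ta_{k+1}$.

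Hence $f_{k+1}\ge\ell_k/3$, and the state at time $k+1$ is $20B$-good. Lemma 3.5 and (21) yield $\mathbb P(\mathcal E_4)=o(1)$.

*Step 5: conclusion.* We have $\mathbb E\sum_{j<\varsigma}h_ja_j=\mathbb E\sum_{j<\varsigma}\ell_j\le121$, so $\mathbb P(\mathcal E_5)\le242/B$. By (12) and (18),
$$1-o(1)\le\mathbb EZ_\varsigma\le o(1)+\tfrac14+37\big(\mathbb P(\mathcal E_5)+\mathbb P(\mathcal E_6)\big).$$
Thus $\mathbb P(\mathcal E_6)\ge1/100$. On $\mathcal E_6$ we have $\sum_{k<T}G_k=t\sum_{k<T}f_k/h_k\ge tT^2/(4B)$. By (5), $\mathbb ED_T\ge1/(400B)$, a contradiction for small $\epsilon$. ∎

We can now combine the two propositions.

*Proof of Theorem 2.1.* Take $t=C(T^{-2}+\delta)$ with a large absolute constant $C$. If $T\le2$, then $t\ge1$ and $\mathbb ED_T\ge G_0\ge a_0$. Otherwise, apply Proposition 3.2 when $\delta=\nu+\omega$, and Proposition 3.6 with $\lfloor T/3\rfloor$ when $\delta=\sqrt\nu$.

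In each case $\mathbb ED_T$ is at least an absolute multiple of $a_0$. Replacing $t$ by $t/C$ increases $a_0$ by a factor of at most $C$, which gives the first inequality. The second follows from $H\succeq\rho I$. ∎

## 4. Lower bounds

In this section $A=I$, $S=P^{1/2}$ and $L\equiv1$, where $0\preceq P\preceq I$.

### 4.1. Optimality of the gain

**Theorem 4.1.** *Let $m,T\ge1$ be integers and let $0<\rho\le1/(32T^2)$. There is an instance with $\lambda_{\min}(H)=\rho$ and $\nu+\omega\le m^{-2}$ such that*
$$\mathbb E\|r^T\|^2\ge\big(1-C\min\{m,T\}\,T\rho\big)\|r^0\|^2,$$
*where $C$ is absolute.*

*Proof.* Assume first that $m\le T$. We prescribe a slow trajectory and then choose $r^0$ so that RCGLS follows it.

Let $J=2T+1$, $\ \varphi_j=(j-\frac12)\pi/J$ for $1\le j\le J$, and $\varphi_{J+1}=\pi$. Let $\Lambda$ be diagonal with entries $\Lambda_j=(1-\cos\varphi_j)/4\in[\rho,\frac12]$. Define $\varphi\in(0,1/T]$ by $\rho=(1-\cos\varphi)/4$, and put $\eta=m^{-1/2}\sin\varphi$. Set
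$$z^k=\Big(\cos k\varphi,\ \big(m^{-1/2}\sin((k-i)_+\varphi)\big)_{i=1}^m\Big),$$
$$\alpha_k=\rho\langle z^{k+1},z^k\rangle-\tfrac{\eta^2}8\mathbf 1_{1\le k\le m},\qquad\beta_k=\langle z^k-z^{k+1},z^{k-1}-z^k\rangle.$$
Both $\alpha_k$ and $\beta_k$ are always $O(\rho)$. For $k>m$, the addition formulas give $\alpha_k=\rho(1+O(m\varphi))$ and $\beta_k=8\rho(1+O(m\varphi))$. Also $\alpha_0=\rho\cos\varphi$. Hence the numbers
$$\epsilon_{2k+1}=\alpha_0-2\alpha_k+\rho,\qquad\epsilon_{2k}=\beta_k/4-\alpha_0-\rho$$
satisfy $\sum_{i=1}^{2T}|\epsilon_i|\le C_1m\rho$ for an absolute $C_1\ge1$. With $G=4C_1m\rho$, put
$$w_j=\frac1J\Big(G+2\sum_{i=1}^{2T}\epsilon_i\cos i\varphi_j\Big)\ge\frac G{2J}\quad(j\le J),\qquad w_{J+1}=\rho.$$
By discrete orthogonality of cosines, the moments $\hat w_i=\sum_{j\le J+1}w_j\cos i\varphi_j$ with $1\le i\le2T$ satisfy
$$\hat w_{2k+1}=\alpha_0-2\alpha_k,\qquad\hat w_{2k}=\beta_k/4-\alpha_0.\tag{22}$$

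*The instance.* Work in $\mathbb R^{J+1}\oplus\mathbb R\oplus(\mathbb R^m)^Q$, and let $r^0=\big((\sqrt{w_j/\Lambda_j})_j,\,1,\,0\big)$. Define a linear map $F$ into $\mathbb R^m$ by
$$(Fr)_i=\frac\eta{4J}\sum_{j\le J}\frac{r_j}{r_j^0}\cos i\varphi_j.$$
By Bessel's inequality and $\eta^2\le8\rho/m$,
$$\|Fr\|^2\le\frac{\eta^2}{16G}\sum_j\Lambda_jr_j^2\le\nu_0\sum_j\Lambda_jr_j^2,\qquad\nu_0:=\frac1{4m^2}.$$
Let $E$ embed $\mathbb R^m$ as a uniformly random one of the $Q$ blocks. With an independent random sign, set
$$P=(\Lambda\oplus\rho I)\pm(EF+F^\top E^\top)+\nu_0EE^\top.$$
The bound on $F$ gives $0\preceq P\preceq I$, and $\lambda_{\min}(H)=\rho$. Moreover,
$$\mathbb E(P-H)^2=F^\top F+O(1/Q),\qquad \mathbb E\langle z',(P-H)z\rangle^2=O(\|z\|^2\|z'\|^2/Q).$$
Thus $\nu+\omega\le m^{-2}$ for large $Q$.

*The trajectory.* With probability at least $1-T^2/Q$, the first $T$ sampled blocks are distinct. On this event, consider the sequence
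$$r^1=r^0-4P_0r^0,\qquad r^{k+1}=2r^k-r^{k-1}-8P_kr^k.$$
By induction, $r_j^k=r_j^0\cos k\varphi_j$ for $j\le J+1$. So $Fr^k$ is $\eta/8$ times the $k$th unit vector for $1\le k\le m$, and is zero for the other $k\le T$. The remaining nonzero coordinates of $r^k$ are those of $z^k$, up to fixed signs. With $s^k=r^k-r^{k+1}$, (22) gives
$$\langle r^{k+1},P_kr^k\rangle=\tfrac12(\hat w_1+\hat w_{2k+1})+\alpha_k=0,\qquad \langle s^k,s^{k-1}\rangle=4(\hat w_1-\hat w_{2k})+\beta_k=0.$$
Inductively, $s^k$ is a positive multiple of $\Pi_kP_kr^k$ and $r^{k+1}\perp s^k$. Hence this sequence is the RCGLS trajectory.

Finally, $\|s^k\|^2\le8\sum_jw_j+16\rho=O(m\rho)$ and $\|r^0\|\ge1$. Taking $Q$ large proves the bound.

If $m>T$, use the same construction with $z^k=\cos k\varphi$, $\ \eta=0$, $\ G=4C_1T\rho$ and the deterministic matrix $P=\Lambda\oplus\rho$. ∎

### 4.2. Necessity of restarts

**Proposition 4.2.** *Fix $\rho_0\in(0,1/8)$. There are instances indexed by $\epsilon\in(0,1)$, with $\rho\to\rho_0$ and $\nu+\omega\to0$ as $\epsilon\to0$, on which RCGLS without restarts satisfies*
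$$\mathbb E\|r^k\|^2\ge\epsilon(1-\epsilon)^k(1-8\rho_0)^k\|r^0\|^2\qquad\text{for all }k.$$

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, and let $H_0=\operatorname{diag}(1,\rho_0)$. Put $\varkappa=(1-\rho_0)/(1+\rho_0)$ and $\beta=\varkappa^2/(2-\varkappa^2)\ge1-8\rho_0$. Choose complex $z_1,z_2$ of modulus $\sqrt\beta$ with real parts $-\beta/\varkappa$ and $\beta/\varkappa$. Let
$$r^k=\big(\sqrt{1-\varkappa}\,z_1^k,\ \sqrt{1+\varkappa}\,z_2^k\big),\qquad s^k=r^k-r^{k+1}.$$
Direct substitution gives
$$s^k=\tfrac{2(1+\beta)}{1+\rho_0}H_0r^k+\beta s^{k-1},\qquad r^{k+1}\perp s^k,\qquad r^{k+1}\perp H_0r^k.$$
Let $P$ be the orthogonal projection onto the real span of $s^0$ with probability $\epsilon$, and $H_0$ otherwise. If the first sample is this projection and the next $k-1$ samples are $H_0$, then RCGLS follows the above sequence. In that case $\|r^k\|^2=\beta^k\|r^0\|^2$. ∎

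## 5. Application to two sampling schemes

Let $\kappa=\|A\|/\sigma_{\min}(A)$, where $\sigma_{\min}$ is the smallest nonzero singular value. Let $\mathrm{sr}=\|A\|_F^2/\|A\|^2$ be the stable rank. We consider sketches with $q\ge\mathrm{sr}$ columns.

**Uniform block sampling.** This is the scheme used in the experiments of [1]. Assume that $A$ has $d\ge2$ unit columns. Let $S=I_{:,\mathcal J}$ for a uniformly random $q$-subset $\mathcal J$, and put $\beta=(q-1)/(d-1)$. Then
$$\mathbb E[SS^\top A^\top ASS^\top]=\tfrac qd\big(\beta A^\top A+(1-\beta)I\big).$$
So Assumption 2.1 holds with the constant $L=1-\beta+\beta\|A\|^2\in[q/\mathrm{sr},\,2q/\mathrm{sr}]$. We get $\rho\in[\kappa^{-2}/2,\kappa^{-2}]$ and $\nu\le(1-\beta)/L\le\mathrm{sr}/q$.

**Gaussian sketching.** Let $S$ have independent $\mathcal N(0,1/q)$ entries. Then
$$\mathbb E[SS^\top A^\top ASS^\top]=A^\top A+\big(A^\top A+\|A\|_F^2I\big)/q.$$
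With $L=3\|A\|^2$, we get $\rho=\kappa^{-2}/3$, $\ \nu\le\mathrm{sr}/q$ and $\omega\le2/q$.

Corollary 2.2 gives the following iteration counts, up to a factor $O(\log\frac1\varepsilon)$.

| Sketch | From the factor $1-\rho$ | Corollary 2.2 |
|---|---|---|
| Uniform blocks | $\kappa^2$ | $\kappa+\kappa^2(\mathrm{sr}/q)^{1/4}$ |
| Gaussian | $\kappa^2$ | $\kappa+\kappa^2(\mathrm{sr}/q)^{1/2}$ |

The first count stops improving once $q$ reaches the stable rank, while the second keeps decreasing. This agrees with the observation in [1] that the advantage of RCGLS grows with the block size.

## 6. Concluding remarks

We have shown that restarted RCGLS gains a factor of order $(\rho+\delta)^{-1/2}$ over the RCD bound, for every admissible sketch distribution. The absolute constant in our proof is very small, so the result describes the order of the rate and is not a numerical prediction.

Two questions remain. When only $\nu$ is controlled and $\rho$ is small, the worst-case gain lies between the orders $\nu^{-1/4}$ and $\nu^{-1/2}$, and we do not know the exponent. Also, Theorem 4.1 concerns a single cycle of length $O(\rho^{-1/2})$, so it does not address longer cycles or adaptive restart rules.

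## References

1. Y. Zeng, J.-F. Cai, D. Han, and J. Xie. Randomized conjugate gradient least squares. arXiv:2605.25034, 2026.
2. M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49, 1952.
3. D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.* 35, 2010.
4. Y. Zeng, D. Han, Y. Su, and J. Xie. On adaptive stochastic heavy ball momentum for solving linear systems. *SIAM J. Matrix Anal. Appl.* 45, 2024.
5. D.-Y. Xie and X. Yang. On randomized batch-sampling coordinate descent methods for solving linear least-squares problems. arXiv:2610.04685, 2026.
6. R. Bollapragada, T. Chen, and R. Ward. On the fast convergence of minibatch heavy ball momentum. arXiv:2206.07553, 2022.
7. S. Garg and M. Dereziński. Perfect parallelization in mini-batch SGD with classical momentum acceleration. arXiv:2605.18609, 2026.
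8. Y. T. Lee and A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. *FOCS*, 2013.
9. G. H. Golub and Q. Ye. Inexact preconditioned conjugate gradient method with inner-outer iteration. *SIAM J. Sci. Comput.* 21, 1999.
10. Y. Notay. Flexible conjugate gradients. *SIAM J. Sci. Comput.* 22, 2000.
11. A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.* 29, 2007.
12. H. Crowder and P. Wolfe. Linear convergence of the conjugate gradient method. *IBM J. Res. Develop.* 16, 1972.
13. M. J. D. Powell. Some convergence properties of the conjugate gradient method. *Math. Program.* 11, 1976.
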